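# Sharp Comparison Theorems and Learning Rates for Pairwise Large-margin Unified Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

In bipartite ranking, the area under the ROC curve (AUC) is usually optimized through a convex loss of score differences. We bound the AUC regret by the excess pairwise risk without using any formula for the optimal score. A nonnegative, nonincreasing convex loss admits a distribution-free bound of this kind if and only if it is differentiable on the whole line and has negative slope at the origin. If the loss is also affine on the negative half-line, we determine the best bound up to absolute constants in its value and argument. For large-margin unified machines (LUMs) with finite index $p$ it is a square-root bound, and the same excess risk controls the $L^1$ error of a class probability estimate.

We then find the worst-case learning rates of kernel based pairwise LUMs, assuming a covering exponent $s<2$, an approximation exponent $r\le1$ and a bounded optimal score. The expected regret has order $m^{-r/(2r+s)}$ for $p=0$, which is minimax optimal, and the slower order $m^{-r/(4r+s(1-r))}$ for $0<p<\infty$.

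**Keywords:** LUMs, bipartite ranking, AUC consistency, comparison theorem, kernel methods

**AMS Subject Classification Numbers.** 68Q32, 62H30, 41A46

## 1 Introduction

This paper asks what a small pairwise risk implies about the quality of a ranking. We use the answer to find the learning rates of pairwise large-margin unified machines.

Let $X\subset\mathbb R^d$ be an infinite compact set, and let $P$ be a probability measure on $X\times\{-1,1\}$ giving positive mass to both labels. Write $P_\pm$ for the laws of $x$ given $y=\pm1$, and put
$$\mu=(P_++P_-)/2,\qquad g_\pm=dP_\pm/d\mu,\qquad \eta=g_+/2 .$$
Thus $\eta$ is the probability of the positive class under equal priors. Throughout, $x^+\sim P_+$ and $x^-\sim P_-$ are independent, and $\mathbf E$ is the expectation over this pair. For a measurable score $f:X\to\mathbb R$, let $D_f=f(x^+)-f(x^-)$. The ranking error, which is one minus the AUC, is
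$$\mathcal R(f)=\mathrm{Prob}\{D_f<0\}+\tfrac12\mathrm{Prob}\{D_f=0\}.$$

Let $I_f(x,x')=\mathbf 1\{f(x)<f(x')\}+\frac12\mathbf 1\{f(x)=f(x')\}$. Since $I_f(x,x')+I_f(x',x)=1$, the integral of a symmetric function against $I_f$ does not depend on $f$. It follows that $\eta$ minimizes $\mathcal R$ and that the regret is
$$\Delta\mathcal R(f):=\mathcal R(f)-\mathcal R(\eta)=\iint\big[g_+(x)g_-(x')-g_-(x)g_+(x')\big]_+I_f(x,x')\,d\mu(x)\,d\mu(x').\tag{1.1}$$

By a *ranking loss* we mean a convex nonincreasing function $V:\mathbb R\to[0,\infty)$. Its pairwise risk and excess risk are
$$\mathcal E(f)=\mathbf E\,V(D_f),\qquad \Delta\mathcal E(f)=\mathcal E(f)-\inf\mathcal E .$$
The infimum is over all measurable scores and need not be attained. Our main example is the family of Liu, Zhang and Wu [14].

**Definition 1.** *For $0\le p<\infty$ and $0<q<\infty$, put $t_p=p/(1+p)$. The LUM loss is*
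$$V(t)=\begin{cases}1-t,& t\le t_p,\\[2pt] \frac1{1+p}\Big(1+\frac{(1+p)(t-t_p)}q\Big)^{-q},& t>t_p.\end{cases}\tag{1.2}$$
*For $q=\infty$ the second line is $\frac1{1+p}e^{-(1+p)(t-t_p)}$.*

The choice $p=q=1$ gives distance-weighted discrimination (DWD) [15]. The hinge loss is the limit $p\to\infty$. In this paper a LUM loss always has finite $p$.

Let $K$ be a Mercer kernel on $X$ with reproducing kernel Hilbert space $\mathcal H_K$, and let $\kappa=\sup_x\sqrt{K(x,x)}$. Given a sample $\mathbf z$ of $m$ independent points from each class, the kernel based pairwise LUM is
$$f_{\mathbf z}=\arg\min_{f\in\mathcal H_K}\big\{\mathcal E_{\mathbf z}(f)+\lambda\|f\|_K^2\big\},\qquad \mathcal E_{\mathbf z}(f)=\frac1{m^2}\sum_{i,j=1}^mV\big(f(x_i^+)-f(x_j^-)\big).\tag{1.3}$$

Fan and Xiang [10] derived learning rates for kernel based LUMs in classification and proposed the pairwise setting for further study. Their analysis starts from a comparison theorem between the excess misclassification error and the excess risk. In classification such theorems are known for all calibrated convex losses [3, 22]. The bound is linear for LUMs with $p>0$ [9] and for related smooth losses with a linear piece [17].

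For ranking, this first step is the obstacle. One can treat pairs as the inputs of a classification problem [7], but the excess risk is then measured against all functions of two variables. The best such function is generally not of the form $f(x)-f(x')$, unless the pointwise minimizer of the loss is linear in the log-odds [16, 20]. That condition holds for the exponential and logistic losses. Among LUM losses it holds only for $(p,q)=(0,\infty)$.

The closest earlier results are those of Gao and Zhou [11] and Uematsu and Lee [20]. Gao and Zhou showed that $V'(0)<0$ is necessary for AUC consistency, and that it is sufficient for a ranking loss that is differentiable everywhere. They proved that the hinge loss is inconsistent. They also gave regret bounds for the exponential and logistic losses, and for other losses in the realizable case. Uematsu and Lee described the order induced by exact minimizers, including the ties produced by the hinge loss. The bounds in [1, 13] concern losses on single observations. The analyses of kernel ranking in [2, 19, 23] concern the surrogate risk or least squares. As far as we know, no distribution-free comparison theorem was available even for the pairwise DWD loss.

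We prove such a theorem for every ranking loss that can have one. The main tool is an inequality bounding the regret of an arbitrary score by the $L^1$ norm of the gradient of $\mathcal E$ at that score. It turns out that ranking is sensitive to curvature of the loss away from the origin. As a result, the linear piece that helps LUMs in classification hurts them in ranking.

## 2 Key Properties and Main Results

### 2.1 Properties of the LUM Loss

For a differentiable ranking loss we write $a=-V'$. This function is continuous and nonincreasing, and it tends to $0$ at $+\infty$. The following facts are checked in the Appendix.

**Lemma 1.** *Let $V$ be a LUM loss and let $L=(1+p)(1+1/q)$. Then $0<a\le1$, and $a=1$ on $(-\infty,t_p]$. Both $a$ and $\log a$ are $L$-Lipschitz, and $a(t_p+t)\le(1+Lt)^{-1}$ for $t\ge0$. Moreover, $V''$ has a positive lower bound on each bounded subset of $(t_p,\infty)$.*

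### 2.2 The Link of a Score and the Gradient Inequality

**Definition 2.** *Let $a:\mathbb R\to[0,\infty)$ be nonincreasing with $a(0)=1$, and let $f$ satisfy $\mathbf E\,a(D_f)<\infty$. Define*
$$A_+(t)=\int a(t-f)\,dP_-,\qquad A_-(t)=\int a(f-t)\,dP_+,\qquad G_f=g_+A_+(f)-g_-A_-(f).$$
*When $a$ comes from a LUM loss, the link of $f$ is $\sigma_f=A_-/(A_++A_-)$.*

The function $A_+$ is nonincreasing, while $A_-$ and $\sigma_f$ are nondecreasing. Since $a\ge1$ on $(-\infty,0]$,
$$P_-(f\ge t)\le A_+(t),\qquad P_+(f\le t)\le A_-(t).\tag{2.1}$$
By Fubini's theorem, for every bounded measurable $h$,
$$\mathbf E[a(D_f)D_h]=\int G_f\,h\,d\mu .\tag{2.2}$$
So $-G_f$ is the gradient of $\mathcal E$ when $a=-V'$. The equation $G_f=0$ for exact minimizers, and the monotone link that it produces, appear in [16, 20]. Our key lemma applies to every score.

**Lemma 2.** *In the setting of Definition 2,*
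$$\Delta\mathcal R(f)\le\int|G_f|\,d\mu .\tag{2.3}$$
*Consequently $h=\mathbf 1\{G_f>0\}$ satisfies $\mathbf E[a(D_f)D_h]\ge\frac12\Delta\mathcal R(f)$.*

For lower bounds we need distributions whose optimal score is known. A Markov chain supplies them.

**Lemma 3.** *Let $V$ be a ranking loss, $x_1,\dots,x_n$ distinct points, $t_1,\dots,t_n\in\mathbb R$ and $\alpha_{ij}\in-\partial V(t_i-t_j)$. There is a probability vector $\nu$ with*
$$\nu_i\sum_j\alpha_{ij}=\sum_j\nu_j\alpha_{ji}\qquad\text{for all }i.\tag{2.4}$$
*For any such $\nu$, set $P_+(x_i)=\nu_i$ and $P_-(x_i)=1/n$. Then every $f$ with $f(x_i)=t_i$ minimizes $\mathcal E$. If $V$ is differentiable and $a(0)=1$, then $\nu_i=A_-(t_i)/(nA_+(t_i))$.*

### 2.3 Main Results

The best possible comparison theorem for $V$ is described by the function
$$\psi_V(\varepsilon)=\inf\{\Delta\mathcal E(f):\ \Delta\mathcal R(f)\ge\varepsilon\},\qquad0<\varepsilon<1,$$
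where the infimum is over all $P$ and $f$. It is the analogue for ranking of the $\psi$-transform in [3]. We state the LUM case first.

**Theorem 1.** *Let $V$ be a LUM loss with $0\le p<\infty$ and $0<q\le\infty$, and let $L=(1+p)(1+1/q)$. For every $P$ and every measurable $f$,*
$$\Delta\mathcal R(f)\le\sqrt{8L\,\Delta\mathcal E(f)},\tag{2.5}$$
$$\int|\eta-\sigma_f(f)|\,d\mu\le\sqrt{2L\,\Delta\mathcal E(f)}.\tag{2.6}$$
*The exponent in (2.5) and its dependence on $p$ and $q$ are optimal: $\psi_V(\varepsilon)\le864\,\varepsilon^2/L$ for $\varepsilon\le1/144$.*

Inequality (2.6) shows that a pairwise LUM is also a soft classifier. Put $\theta=P(y=-1)$ and predict $+1$ when $\sigma_f(f(x))\ge\theta$. The excess misclassification error of this rule is the integral of $2|\eta-\theta|$, with respect to $\mu$, over the set where it differs from the Bayes rule. It is therefore at most $\sqrt{8L\,\Delta\mathcal E(f)}$. Passing through the AUC as in [18] would give only a fourth root.

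For a general differentiable loss, define
$$\tau(\varepsilon)=\inf\{t'-t:\ t\le t',\ a(t)-a(t')\ge\varepsilon\}.$$
Define $\tau_+(\varepsilon)$ in the same way with the restriction $t\ge0$.

**Theorem 2.** *Let $V$ be a differentiable ranking loss, scaled so that $V'(0)=-1$. For $0<\varepsilon<1/72$,*
$$\frac\varepsilon4\,\tau\Big(\frac\varepsilon4\Big)\le\psi_V(\varepsilon)\le6\varepsilon\,\tau_+(72\varepsilon).\tag{2.7}$$

If $V$ is affine on $(-\infty,0]$, then $\tau=\tau_+$ and the two sides match. They also match for $V(t)=(1-t)_+^\beta/\beta$ with $1<\beta\le2$. There $\tau(\varepsilon)=\tau_+(\varepsilon)=\varepsilon^{1/(\beta-1)}$, so the best comparison exponent is $1-1/\beta$, against $1/2$ in classification [6].

For every loss in Theorem 2 we have $\tau_+(\varepsilon)=O(\varepsilon)$. To see this, divide an interval on which $a$ falls from $1$ to $1/2$ into $\lfloor1/(2\varepsilon)\rfloor$ equal parts. Together with the next theorem, this shows that no ranking loss has a distribution-free comparison exponent above $1/2$.

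**Theorem 3.** *For a ranking loss $V$, the following are equivalent.*

*(i) $\psi_V(\varepsilon)>0$ for every $0<\varepsilon<1$.*

*(ii) For every $P$, $\Delta\mathcal E(f_n)\to0$ implies $\Delta\mathcal R(f_n)\to0$.*

*(iii) $V$ is differentiable on $\mathbb R$ and $V'(0)<0$.*

The implication from (iii) to (ii) is due to [11]. Theorem 3 adds its converse and shows that consistency is always uniform over distributions.

For learning rates we use the two assumptions of [10], with the pairwise risk in the second. Let $\mathcal N(B_1,u)$ be the covering number at radius $u$, in $C(X)$, of the unit ball of $\mathcal H_K$. Let
$$\mathcal D(\lambda)=\min_{f\in\mathcal H_K}\{\Delta\mathcal E(f)+\lambda\|f\|_K^2\},$$
and denote the minimizer by $f_\lambda$.

**Assumption 2.1.** *For some $0<s<2$, $\log\mathcal N(B_1,u)\le C_su^{-s}$ for all $u>0$.*

**Assumption 2.2.** *For some $0<r\le1$, $\mathcal D(\lambda)\le C_r\lambda^r$ for all $0<\lambda\le1$.*

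**Theorem 4.** *Let $V$ be a LUM loss and let Assumption 2.2 hold.*

*(i) With $\lambda=m^{-1/(1+r)}$,*
$$\mathbf E_{\mathbf z}\Delta\mathcal R(f_{\mathbf z})\le\sqrt{8L(C_r+8\kappa^2)}\;m^{-r/(2r+2)}.$$

*(ii) Suppose also that Assumption 2.1 holds and that $\mathcal E$ has a minimizer $f_P$ with $|f_P|\le M$. Put*
$$\vartheta=\frac r{2r+s}\quad\text{if }p=0,\qquad\quad\vartheta=\frac r{4r+s(1-r)}\quad\text{if }0<p<\infty .\tag{2.8}$$
*With $\lambda=m^{-2\vartheta/r}$ we have $\mathbf E_{\mathbf z}\Delta\mathcal R(f_{\mathbf z})\le Cm^{-\vartheta}$, where $C$ depends only on $p,q,r,s,M,C_r,C_s$.*

Part (i) does not require a minimizer to exist. When $r=1$, a bounded minimizer exists automatically, because $\|f_\lambda\|_K^2\le C_r$ and a subsequence converges uniformly as $\lambda\to0$.

Both exponents in (2.8) are exact. Let $\mathcal P_r$ be the set of distributions that satisfy Assumption 2.2 with $C_r=2L$ and have a minimizer bounded by $1$. This set depends on the loss and the kernel.

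**Theorem 5.** *For each $0<s<2$ there is a Mercer kernel on a box in $\mathbb R^3$ that satisfies Assumption 2.1 and has the following property. For every LUM loss and every $0<r\le1$, there is $c>0$ such that for all large $m$:*

*(i) if $p=0$, every estimator $\hat f$ satisfies $\sup_{P\in\mathcal P_r}\mathbf E_{\mathbf z}\Delta\mathcal R(\hat f)\ge cm^{-\vartheta}$;*

*(ii) if $0<p<\infty$, the scheme (1.3) satisfies $\sup_{P\in\mathcal P_r}\mathbf E_{\mathbf z}\inf_{\lambda>0}\Delta\mathcal R(f_{\mathbf z})\ge cm^{-\vartheta}$.*

For example, take $r=1$ and $s$ small. The worst-case rate is close to $m^{-1/2}$ when $p=0$. It is $m^{-1/4}$ for every $0<p<\infty$, even if an oracle chooses $\lambda$ after seeing the sample.

## 3 Error Analysis

### 3.1 Comparison Inequalities

**Proof of Lemma 2.** Write $G=G_f$ and define
$$\alpha=\frac{[G]_+}{g_+A_+(f)},\qquad\beta=\frac{[-G]_+}{g_-A_-(f)},$$
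with $0/0=0$. Both take values in $[0,1]$.

Consider a pair with $t=f(x)\le t'=f(x')$. By (2.1) and $\mathbf E\,a(D_f)<\infty$, the numbers $A_+(t)$ and $A_-(t')$ are positive and finite for $P_+\otimes P_-$-almost every such pair. The remaining pairs contribute nothing to (1.1). By the definitions of $\alpha$ and $\beta$,
$$g_-(x)A_-(t)\ge(1-\alpha(x))\,g_+(x)A_+(t),\qquad g_+(x')A_+(t')\ge(1-\beta(x'))\,g_-(x')A_-(t').$$
Multiply these inequalities and use $A_-(t)A_+(t')\le A_+(t)A_-(t')$. This gives
$$g_-(x)g_+(x')\ge\big(1-\alpha(x)-\beta(x')\big)\,g_+(x)g_-(x').$$
Now (1.1) and (2.1) yield
$$\Delta\mathcal R(f)\le\mathbf E\big[(\alpha(x^+)+\beta(x^-))\mathbf 1\{D_f\le0\}\big]\le\int\alpha A_+(f)\,dP_++\int\beta A_-(f)\,dP_-=\int|G|\,d\mu .$$
Finally, (2.2) with $h=1$ gives $\int G\,d\mu=0$. Hence $\int[G]_+d\mu=\frac12\int|G|\,d\mu$, which proves the second assertion. □

**Proof of Theorem 2.** *Step 1: the lower bound.* Let $\Delta\mathcal R(f)\ge\varepsilon$. We may assume that $\mathcal E(f)<\infty$ and $l:=\tau(\varepsilon/4)>0$. By continuity, $a$ changes by at most $\varepsilon/4$ on any interval of length $l$. In particular,
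$$a(t)\le a(t+l)+\varepsilon/4\le V(t)/l+\varepsilon/4,$$
so Lemma 2 applies. The function $h$ of that lemma has $|D_h|\le1$. Therefore
$$\mathcal E(f+lh)\le\mathcal E(f)-l\,\mathbf E[a(D_f)D_h]+l\varepsilon/4\le\mathcal E(f)-l\varepsilon/4 .$$

*Step 2: a three-point example.* Put $\gamma=72\varepsilon<1$. Take any $t\ge0$ and $l>0$ with $a(t)-a(t+l)\ge\gamma$. Apply Lemma 3 to the scores $(t_1,t_2,t_3)=(0,t,t+l)$. Then $\nu_1\le\nu_2\le\nu_3$, so $\nu_3\ge1/3$. Also $A_+(t_3)\le1$ and $A_+(t_2)\ge A_+(t_3)+\gamma/3$. Thus $\nu_2/\nu_3\le3/(3+\gamma)$, and
$$\delta:=\nu_3-\nu_2\ge\gamma/12=6\varepsilon .$$

Let $f$ have the values $(0,t,t)$. It ties $x_2$ with $x_3$, so $\Delta\mathcal R(f)\ge\delta/6$. Raising $f(x_3)$ by $l$ gives a minimizer. By convexity,
$$\Delta\mathcal E(f)\le\tfrac l3\big[\nu_3a(t)-\nu_1a(-t)+\delta\big].$$
Equation (2.4) for $i=2$ gives
$$\nu_1a(-t)=\nu_2a(t)+\nu_2a(-l)-\nu_3a(l)\ge\nu_2a(t)-\delta .$$
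Hence $\Delta\mathcal E(f)\le\frac l3[\delta a(t)+2\delta]\le l\delta$.

*Step 3: rescaling.* Let $\theta=6\varepsilon/\delta\le1$. Multiply $P_+$ by $\theta$ and put the remaining mass at a fourth point, leaving $P_-$ unchanged. The regret of $f$ is now at least $\theta\delta/6=\varepsilon$. As the score of the fourth point tends to $+\infty$, its contribution to the risk tends to the least possible value $(1-\theta)\inf V$. So $\psi_V(\varepsilon)\le\theta l\delta=6\varepsilon l$. Take the infimum over $t$ and $l$. □

**Proof of Theorem 3.** Clearly (i) implies (ii).

*(iii) implies (i).* Scale $V$ so that $a(0)=1$. Since $V$ may grow arbitrarily fast at $-\infty$, we truncate its slope. Put $R=32V(-1)/\varepsilon\ge2$ and $\tilde a(t)=a(\max\{t,-R\})$. The function $a$ is uniformly continuous on $[-R-1,\infty)$. Choose $0<l\le1/2$ so that it changes there by at most $\varepsilon/8$ on intervals of length $l$. Put $\theta=2l/R\le1/2$. We claim that for all $t\in\mathbb R$ and $|y|\le1$,
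$$V((1-\theta)t+ly)\le V(t)-l\tilde a(t)y+l\varepsilon/4 .\tag{3.1}$$

If $t\le-R$, then $(1-\theta)t+ly\ge t+l$. The claim follows from
$$V(t+l)\le V(t)-l\,a(-R+l)\le V(t)-l\tilde a(t)+l\varepsilon/8 .$$
If $t>-R$, then $V(t+ly)\le V(t)-l\tilde a(t)y+l\varepsilon/8$. Replacing $t$ by $(1-\theta)t$ on the left costs nothing when $t\le0$. When $t>0$ it costs at most
$$\theta t\,a(t/2-1)\le2\theta V(-1)=l\varepsilon/8 .$$
This proves (3.1).

Now let $\Delta\mathcal R(f)\ge\varepsilon$ and $\mathcal E(f)<\infty$. Take $h$ from Lemma 2, applied to the bounded function $\tilde a$. By (3.1), $\mathcal E((1-\theta)f+lh)\le\mathcal E(f)-l\varepsilon/4$. Hence $\psi_V(\varepsilon)\ge l\varepsilon/4$.

*(ii) implies (iii).* Suppose (iii) fails. We use Lemma 3 to produce a minimizer that ties two points with different masses $\nu_i$. By (1.1) it has positive regret, which contradicts (ii).

If $V$ has a corner at $0$, take two points with equal scores and $\alpha_{12}\ne\alpha_{21}$. If $V'(0)=0$, take two points with equal scores and any $\nu$ with $\nu_1\neq\nu_2$.

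Otherwise $V'(0)<0$ and $V$ has a corner at some $t_*\ne0$. Choose scores
$$0=t_1<t_2<\dots<t_{n-1}=t_n=|t_*|,$$
with gaps so small that the right derivative of $V$ is negative at each gap. Let $-\alpha_{ij}$ be the right derivative of $V$ at $t_i-t_j$, with one exception. We use the left derivative for $(i,j)=(n,1)$ if $t_*>0$, and for $(i,j)=(1,n)$ if $t_*<0$. The chain with rates $\alpha_{ij}$ is irreducible, so all $\nu_i$ are positive. The equations (2.4) for $i=n-1$ and $i=n$ have the same coefficients except for the one altered rate. Therefore $\nu_{n-1}\ne\nu_n$. □

**Proof of Theorem 1.** We may assume $\mathcal E(f)<\infty$. With $h$ from Lemma 2 and any $l\ge0$,
$$\mathcal E(f+lh)\le\mathcal E(f)-\tfrac l2\Delta\mathcal R(f)+\tfrac L2l^2 .$$
The choice $l=\Delta\mathcal R(f)/(2L)$ gives (2.5). By Lemma 1, $\tau_+(\gamma)\le2\gamma/L$ for $\gamma\le1/2$. The optimality statement then follows from (2.7).

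We prove (2.6) in two steps. Put $u_\pm=g_\pm A_\pm(f)$.

*Step 1.* Since $\log a$ is $L$-Lipschitz, $V(t+y/L)-V(t)\le a(t)(e^{-y}-1)/L$ for all $t$ and $y$. For bounded $h$ we have $2e^{-D_h}\le e^{-2h(x^+)}+e^{2h(x^-)}$. Hence
$$-2L\,\Delta\mathcal E(f)\le2L\big[\mathcal E(f+h/L)-\mathcal E(f)\big]\le\int\big[u_+(e^{-2h}-1)+u_-(e^{2h}-1)\big]d\mu .$$
Take $h=\frac14\log\frac{u_++\delta}{u_-+\delta}$ and let $\delta\downarrow0$. We obtain
$$\int(\sqrt{u_+}-\sqrt{u_-})^2d\mu\le2L\,\Delta\mathcal E(f).$$
Since $g_++g_-=2$,
$$\eta-\sigma_f(f)=\frac{u_+-u_-}{2(A_+(f)+A_-(f))}.$$
The Cauchy–Schwarz inequality now gives
$$\Big(\int|\eta-\sigma_f(f)|\,d\mu\Big)^2\le L\,\Delta\mathcal E(f)\,(H_++H_-),\qquad H_\pm=\int\frac{A_\pm(f)}{(A_+(f)+A_-(f))^2}\,dP_\pm .$$

*Step 2.* We show that $H_+\le1$. The bound $H_-\le1$ follows by exchanging the classes and replacing $f$ by $-f$.

Let $Q$ be the quantile function of $f(x^+)$, and put $b(v)=A_+(Q(v))$ for $0<v<1$. The function $b$ is positive and nonincreasing. By (2.1), $A_-(Q(v))\ge v$. Let $v_0=\sup\{v:b(v)\ge v\}>0$. Then $b(v)\ge v_0$ for $v<v_0$, and $b(v)\le v_0$ for $v>v_0$. The map $y\mapsto y/(y+v)^2$ increases on $[0,v]$ and decreases on $[v,\infty)$. Therefore
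$$H_+\le\int_0^1\frac{b(v)}{(b(v)+v)^2}\,dv\le\int_0^1\frac{v_0}{(v_0+v)^2}\,dv\le1 .\qquad\square$$

### 3.2 Projection and Sample Error

Let $\pi_N(h)=\max\{-N,\min\{h,N\}\}$ be the projection operator used in [6, 10]. Projecting a score creates ties and changes its ranking. We therefore project the difference $f-f_P$, and use Lemma 2 to return to $f$ itself. From now on $C$ and $c$ denote positive constants independent of $m$, which may change from line to line.

**Proposition 1.** *Let $V$ be a LUM loss, and let $f_P$ minimize $\mathcal E$ with $|f_P|\le M$. There are $T,C>0$, depending only on $p,q,M$, with the following property. For every measurable $f$, the function*
$$\ell_f=\min\{V(D_f),T\}-V(D_{f_P})$$
*satisfies $|\ell_f|\le T$ and $\Delta\mathcal R(f)^2\le C\,\mathbf E\ell_f$. If $p=0$, then also $\mathbf E\ell_f^2\le C\,\mathbf E\ell_f$.*

**Proof.** *Step 1.* Put $b=a(2M)>0$. By minimality and (2.2), $G_{f_P}=0$ almost everywhere. Since $b\le A_\pm(f_P)\le1$, we get $bP_-\le P_+\le b^{-1}P_-$.

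For a differentiable convex $F$, let $B_F(t,t')=F(t)-F(t')-F'(t')(t-t')$. Put $U(t)=V(t)+V(-t)$. Write $\mathbf E_-$ for the expectation when both points of the pair are drawn from $P_-$. For bounded $\bar f$, (2.2) and an exchange of the two points give
$$\Delta\mathcal E(\bar f)=\mathbf E\,B_V(D_{\bar f},D_{f_P})\ge\tfrac b2\,\mathbf E_-B_U(D_{\bar f},D_{f_P}).\tag{3.2}$$
We have $|t|\le U(t)\le2+|t|$, and $|U'(t')|\le1-b$ for $|t'|\le2M$. Hence
$$B_U(t,t')\ge b|t-t'|-2-4M\qquad\text{for }|t'|\le2M.\tag{3.3}$$

*Step 2.* Add a constant to $f$ so that $0$ is a median of $h=f-f_P$ under $P_-$. Set
$$N=32(1+2M)/b^3,\quad T=V(-2M-2N),\quad\bar h=\pi_N(h),\quad\bar f=f_P+\bar h,\quad e=\Delta\mathcal E(\bar f).$$
Clearly $|\ell_f|\le T$. Let $\zeta=P_-(|h|>N)$. By the choice of the median, $|D_{\bar h}|\ge N$ with $P_-\otimes P_-$-probability at least $\zeta/2$. On that event the bound (3.3) is at least $bN/2$. So (3.2) gives $e\ge b^2N\zeta/8$.

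Let $\Omega$ be the event that $|h(x^+)|>N$ or $|h(x^-)|>N$. Then
$$\mathrm{Prob}(\Omega)\le\frac{2\zeta}b\le\frac e{2(1+2M)} .\tag{3.4}$$
We claim that
$$\min\{V(D_f),T\}\ge V(D_{\bar f})-(1+2M)\mathbf 1_\Omega .$$
Note that $V(D_{\bar f})\le T$ always, and that $D_f=D_{\bar f}$ outside $\Omega$. On $\Omega$, if $D_{\bar h}\ge0$, then $V(D_{\bar f})\le V(-2M)=1+2M$. If $D_{\bar h}<0$, then $D_h\le D_{\bar h}$, so $V(D_f)\ge V(D_{\bar f})$. This proves the claim. With (3.4) it yields $\mathbf E\ell_f\ge e/2$.

*Step 3.* By Lemma 2 and $G_{f_P}=0$,
$$\Delta\mathcal R(f)\le\int|G_f-G_{f_P}|\,d\mu\le2\,\mathbf E|a(D_f)-a(D_{f_P})| .$$
As $a$ is monotone and $L$-Lipschitz, $(a(t)-a(t'))^2\le2LB_V(t,t')$. Therefore
$$\Delta\mathcal R(f)^2\le4\big(2Le+\mathrm{Prob}(\Omega)\big)\le C\,\mathbf E\ell_f .$$
If $p=0$, then $U$ is strongly convex on $[-2M-2N,2M+2N]$ by Lemma 1. So (3.2) gives $\mathbf E D_{\bar h}^2\le Ce$. The last assertion follows from $\ell_f^2\le D_{\bar h}^2+T^2\mathbf 1_\Omega$. □

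We need two standard facts on empirical processes. Let $\mathcal G$ be a class of functions, separable in the uniform norm, with $|g|\le T$ and second moments less than $\delta^2$. Let $Z$ be the supremum over $\mathcal G$ of the absolute difference between the mean of $g$ and its average over $m$ independent observations. Put $I=\int_0^\delta\sqrt{1+\log N_{[\,]}(u)}\,du$, where $N_{[\,]}$ is the $L^2$ bracketing number of $\mathcal G$. By [21, Lemma 3.4.2], and by Talagrand's inequality in the form of [4],
$$\mathbf E_{\mathbf z}Z\le C\Big(\frac I{\sqrt m}+\frac{TI^2}{\delta^2m}\Big),\qquad\mathrm{Prob}\{Z\ge\mathbf E_{\mathbf z}Z+y\}\le\exp\Big(-\frac{c\,my^2}{\delta^2+T\,\mathbf E_{\mathbf z}Z+Ty}\Big)\tag{3.5}$$
for all $y>0$, with absolute constants.

**Proof of Theorem 4.** Part (i) combines (2.5) with a standard stability estimate and is proved in the Appendix. We prove (ii).

*Step 1.* Put $J(f)=\mathbf E\ell_f+\lambda\|f\|_K^2$, and let $\hat{\mathbf E}$ be the average over the $m^2$ sample pairs. Define the sample error
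$$\mathcal S_{\mathbf z}=\sup_{f\in\mathcal H_K}\big\{(\mathbf E-\hat{\mathbf E})\ell_f-\tfrac12J(f)\big\}.$$
By the definition of $f_{\mathbf z}$,
$$\hat{\mathbf E}\ell_{f_{\mathbf z}}+\lambda\|f_{\mathbf z}\|_K^2\le\mathcal E_{\mathbf z}(f_\lambda)-\mathcal E_{\mathbf z}(f_P)+\lambda\|f_\lambda\|_K^2 .$$
Taking expectations gives
$$\tfrac12\mathbf E_{\mathbf z}J(f_{\mathbf z})\le\mathcal D(\lambda)+\mathbf E_{\mathbf z}\mathcal S_{\mathbf z}.\tag{3.6}$$
Following Hoeffding [12], write $\hat{\mathbf E}$ as the mean over $l=0,\dots,m-1$ of the averages over the pairs $(x_i^+,x_{i+l}^-)$, with indices taken modulo $m$. The supremum of a mean is at most the mean of the suprema. So in bounding $\mathbf E_{\mathbf z}\mathcal S_{\mathbf z}$ we may replace $\hat{\mathbf E}$ by an average over $m$ independent pairs.

*Step 2.* Let $t=\xi\lambda^r$ with $\xi\ge1$, and let $Z_t$ be the supremum in (3.5) for the class $\{\ell_f:J(f)\le t\}$. Since $\mathbf E\ell_f\ge0$, these $f$ satisfy $\|f\|_K\le R:=\sqrt{t/\lambda}$, and $R\ge1$. By Assumption 2.1, $\log N_{[\,]}(u)\le C(R/u)^s$.

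By Proposition 1 we may take $\delta^2=Ct$ if $p=0$, and $\delta=2T$ if $p>0$. In both cases $\delta\le CR$, so $I\le C\delta(R/\delta)^{s/2}$. Our choice of $\lambda$ gives
$$\frac{(R/\delta)^s}m\le C\lambda^r\quad(p=0),\qquad\quad\frac{(R/\delta)^s}m\le C\xi^{s/2}\lambda^{2r}\quad(p>0).$$
Thus $\mathbf E_{\mathbf z}Z_t\le C\xi^{\max\{1,s\}/2}\lambda^r$. As $s<2$, this is at most $t/8$ for all $\xi\ge\xi_0$, where $\xi_0\geq 1$ is a constant.

For such $\xi$, the second part of (3.5) gives $\mathrm{Prob}\{Z_t>t/4\}\le e^{-c\xi}$. Indeed, for $p=0$ the exponent is at least $cmt$, and $m\lambda^r\ge1$. For $p>0$ and $t\le8T$ it is at least $cmt^2$, and $m\lambda^{2r}\ge1$. For $t>8T$ the event is empty.

*Step 3.* Put $t_i=2^i\xi_0\lambda^r$. Suppose $Z_{t_i}\le t_i/4$ for all $i\ge j$. Splitting $\mathcal H_K$ into $\{J\le t_j\}$ and the sets $\{t_{i-1}<J\le t_i\}$ with $i>j$ shows that $\mathcal S_{\mathbf z}\le t_j/4$. Hence
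$$\mathrm{Prob}\{\mathcal S_{\mathbf z}>t_j/4\}\le\sum_{i\ge j}e^{-c2^i},$$
and so $\mathbf E_{\mathbf z}\mathcal S_{\mathbf z}\le C\lambda^r$. By (3.6), Proposition 1 and Jensen's inequality,
$$\mathbf E_{\mathbf z}\Delta\mathcal R(f_{\mathbf z})\le C\lambda^{r/2}=Cm^{-\vartheta}.\qquad\square$$

### 3.3 Lower Bounds

**Proof of Theorem 5.** Let $X=[-1,1]^2\times[0,1]$, with points $x=(u,v,z)$. Choose continuous functions $e_j:[0,1]\to[0,1]$, $j\ge1$, with disjoint supports, and points $z_j$ with $e_j(z_j)=1$. Define
$$K(x,x')=uu'+vv'\sum_{j\ge1}j^{1-2/s}e_j(z)e_j(z').$$
This is a Mercer kernel. Its space consists of the functions
$$f=wu+v\sum_j\theta_je_j(z),\qquad\|f\|_K^2=w^2+\sum_jj^{2/s-1}\theta_j^2<\infty .$$
For $\beta>0$, the diagonal operator with entries $j^{-\beta}$ from $\ell^2$ to $\ell^\infty$ has entropy numbers $O(n^{-\beta-1/2})$ [5]. Taking $\beta=1/s-1/2$ shows that Assumption 2.1 holds.

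*Part (i).* This is a hypercube argument of the usual kind; compare [8]. Put $k=\lceil m^{s/(2r+s)}\rceil$ and $\gamma=c_0k^{-r/s}$, with $c_0$ small. For $\omega\in\{-1,1\}^k$, let $f_\omega=\gamma v\sum_{j\le k}\omega_je_j(z)$. Let $P_-$ be uniform on the points $x_{j,\pm}=(0,\pm1,z_j)$, $j\le k$. Set
$$P_+(x_{j,\pm})=\frac{1\pm\omega_j\delta}{2k},\qquad\delta=\frac{1-a(2\gamma)}{1+a(2\gamma)} .$$
Since $p=0$, Lemma 1 gives $\delta\asymp\gamma\asymp m^{-\vartheta}$. These masses satisfy (2.4) term by term, so $f_\omega$ is a minimizer. The identity in (3.2) gives $\Delta\mathcal E(0)\le2L\gamma^2$. Testing $\mathcal D(\lambda)$ with $0$ and $f_\omega$, we find
$$\mathcal D(\lambda)\le2L\gamma^2\min\{1,\lambda k^{2/s}\}\le2L\lambda^r .$$
So all these distributions belong to $\mathcal P_r$.

Fix $i,j\le k$. If $\omega_i=\omega_j$, ordering $x_{i,+}$ and $x_{j,-}$ wrongly costs $\delta/(2k^2)$ in (1.1), and a tie costs half as much. Reversing the signs indexed by $\{i,j\}$ reverses the correct order. The Kullback–Leibler divergence between the two laws of the sample is at most $Cm\delta^2/k\le Cc_0^2$. For small $c_0$, their total variation distance is therefore at most $1/2$.

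Averaging over uniform $\omega$, each of these $k^2$ pairs contributes at least $\frac18\cdot\frac\delta{2k^2}$ to the expected regret of any estimator. The total is at least $\delta/16$.

*Part (ii), Step 1: the distribution.* Put $\gamma=m^{-\vartheta}$, $k=\lfloor\gamma^{-s(1-r)/r}\rfloor$ and $n=m/k$. Then $\gamma^{-4}\le n\le2\gamma^{-4}$. For each $j\le k$, take a block of five points:

- a bottom point $(-1,0,z_j)$;
- two middle points $(0,\pm1,z_j)$;
- two top points $(1,\pm\gamma,z_j)$.

Apply Lemma 3 to these $5k$ points, with the scores given by
$$f_P=t_p\Big(\frac23u+\frac16v\sum_{j\le k}e_j(z)\Big).$$
The score of a middle point is within $t_p$ of every other score. So $A_+=A_-=1$ there, and each middle point has mass $1/(5k)$ under both $P_+$ and $P_-$.

The points $(1,\pm\gamma,z_j)$ have $P_+$-masses $\nu^\pm$ that do not depend on $j$, and $1/(5k)\le\nu^+\le1/k$. Their scores exceed the bottom score by $t_p(4/3\pm\gamma/6)\ge7t_p/6$. By Lemma 1, $A_+$ decreases by at least $c\gamma$ between the two top scores, while $\log A_+$ and $\log A_-$ change by at most $L\gamma$. The formula in Lemma 3 gives
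$$c\gamma/k\le\nu^+-\nu^-\le C\gamma/k .\tag{3.7}$$

Let $f_0=\frac23t_pu$. In the identity (3.2) for $f_0$, pairs containing a middle point contribute nothing, because $V$ is affine on $[-t_p,t_p]$. On the other pairs $|D_{f_0}-D_{f_P}|\le\gamma$. So $\Delta\mathcal E(f_0)\le L\gamma^2$. Testing with $f_0$ and $f_P$ gives, for $\lambda\le1$,
$$\mathcal D(\lambda)\le\lambda+\min\{L\gamma^2,\lambda k^{2/s}\}\le\lambda+(L\gamma^2)^{1-r}(\lambda k^{2/s})^r\le2L\lambda^r .$$
Also $|f_P|\le1$, so the distribution belongs to $\mathcal P_r$.

*Step 2: an event of constant probability.* In the sample from $P_\pm$, let $Y_j^\pm$ be the count at $(0,1,z_j)$ minus the count at $(0,-1,z_j)$. Let $W_j^\pm$ be the corresponding difference for the two top points.

By (3.7), $W_j^\pm$ has mean $O(\gamma n)$ and variance $O(n)$. Since $\gamma^2n\le\sqrt{2n}$ and $\gamma\to0$, there is a constant $C_1$ such that, with probability tending to one,
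$$\gamma\big(|W_j^+|+|W_j^-|\big)\le C_1\sqrt n .\tag{3.8}$$
The empirical measures $\hat P_\pm$ have expected $\ell^1$ distance at most $\sqrt{5/n}$ from $P_\pm$. The middle points carry common mass $2/5$. So, with probability tending to one,
$$\sum_x\min\{\hat P_+(x),\hat P_-(x)\}\ge1/5 .\tag{3.9}$$
Finally, $Y_j^+$ and $Y_j^-$ are independent sums of bounded centered variables, each with variance $2n/5\to\infty$. By the central limit theorem, the event
$$Y_j^+\le-6C_1\sqrt n,\qquad Y_j^-\ge6C_1\sqrt n\tag{3.10}$$
has probability bounded away from zero. Call $j$ *bad* if (3.8)–(3.10) hold. For large $m$, each $j$ is bad with probability at least $c>0$.

*Step 3: bad blocks are reversed for every $\lambda$.* Let $w$ and $(\theta_i)$ be the coefficients of $f_{\mathbf z}$, and let $j$ be bad. Regard the objective in (1.3) as a function of the $j$th coefficient alone, with the others fixed. Let $\hat A_\pm$ be the empirical versions of $A_\pm$ for the score in which that coefficient is $0$. The derivative at $0$, multiplied by $m$, equals
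$$-Y_j^+\hat A_+(0)+Y_j^-\hat A_-(0)-\gamma W_j^+\hat A_+(w)+\gamma W_j^-\hat A_-(w).$$
We have $0\le\hat A_\pm\le1$. By (2.1) and (3.9), $\hat A_+(0)+\hat A_-(0)\ge1/5$. So the displayed expression is at least $\frac65C_1\sqrt n-C_1\sqrt n>0$. By convexity, $\theta_j<0$.

If $i$ and $j$ are both bad, it follows that
$$f_{\mathbf z}(1,\gamma,z_i)<w<f_{\mathbf z}(1,-\gamma,z_j),$$
which is the wrong order. Let $k'$ be the number of bad indices; it does not depend on $\lambda$. By (1.1) and (3.7),
$$\inf_{\lambda>0}\Delta\mathcal R(f_{\mathbf z})\ge c\gamma\,(k'/k)^2 .$$
Since $\mathbf E_{\mathbf z}k'\ge ck$, Jensen's inequality completes the proof. □

## 4 Discussion

The results give bipartite ranking a counterpart of the comparison theory used in classification. For a convex classification loss, consistency depends only on its behaviour at the origin. For a nonincreasing convex pairwise loss, a single corner anywhere destroys consistency, and high curvature anywhere on the positive half-line weakens the comparison theorem.

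Within the LUM family this reverses the role of $p$. In classification, taking $p>0$ improves the comparison exponent from $1/2$ to $1$. In ranking the exponent stays at $1/2$ and the constant grows like $\sqrt{1+p}$. The worst-case learning rate under the hypotheses of Theorem 4(ii) also becomes strictly slower. The proof of Theorem 5 shows why. Points whose score differences all lie in the linear piece add noise to the fit without adding curvature, and the kernel carries this noise to points whose order matters.

Three questions remain open.

1. The two sides of (2.7) need not match when a loss is rougher on the negative half-line than on the positive one.
2. Convex losses that are not monotone are not covered.
3. For unbounded optimal scores we have proved only the capacity-independent rate in Theorem 4(i). The exact capacity-dependent rate in that case may involve $q$.

## Appendix

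**Proof of Lemma 1.** For $t\ge0$ and finite $q$,
$$a(t_p+t)=\Big(1+\frac{(1+p)t}q\Big)^{-(q+1)},\qquad-\frac{d}{dt}\log a(t_p+t)=\frac L{1+(1+p)t/q}.$$
Bernoulli's inequality gives $a(t_p+t)\le(1+Lt)^{-1}$. The other statements can be read from these formulas. For $q=\infty$, use $a(t_p+t)=e^{-Lt}$. □

**Proof of Lemma 3.** The numbers $\alpha_{ij}$ are nonnegative. Equation (2.4) says that $\nu$ is stationary for the finite continuous-time Markov chain with these jump rates, so a solution exists. For any $h$, the subgradient inequality and (2.4) give
$$\mathcal E(f+h)-\mathcal E(f)\ge-\frac1n\sum_{i,j}\nu_i\alpha_{ij}\big(h(x_i)-h(x_j)\big)=0 .$$
In the differentiable case, (2.4) reads $n\nu_iA_+(t_i)=A_-(t_i)$, and $A_+(t_i)\ge1/n$. □

**Proof of Theorem 4(i).** We use the stability argument for ranking; see [2]. Let $\mathbf z'$ be obtained by replacing $x_1^+$ and $x_1^-$ with independent copies. Fewer than $2m$ pairs change, and the loss of each pair is $2\kappa$-Lipschitz on $\mathcal H_K$. So $\mathcal E_{\mathbf z}-\mathcal E_{\mathbf z'}$ is $(8\kappa/m)$-Lipschitz. Strong convexity of the two objectives gives
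$$2\lambda\|f_{\mathbf z}-f_{\mathbf z'}\|_K^2\le\frac{8\kappa}m\|f_{\mathbf z}-f_{\mathbf z'}\|_K .$$
Hence the losses of $f_{\mathbf z}$ and $f_{\mathbf z'}$ on the pair $(x_1^+,x_1^-)$ differ by at most $8\kappa^2/(\lambda m)$. Their expectations are $\mathbf E_{\mathbf z}\mathcal E_{\mathbf z}(f_{\mathbf z})$ and $\mathbf E_{\mathbf z}\mathcal E(f_{\mathbf z})$, respectively. Since $\mathcal E_{\mathbf z}(f_{\mathbf z})\le\mathcal E_{\mathbf z}(f_\lambda)+\lambda\|f_\lambda\|_K^2$, we obtain
$$\mathbf E_{\mathbf z}\Delta\mathcal E(f_{\mathbf z})\le\mathcal D(\lambda)+\frac{8\kappa^2}{\lambda m}\le(C_r+8\kappa^2)\,m^{-r/(1+r)} .$$
Now apply (2.5) and Jensen's inequality. □
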